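# Degree-independent approximation bounds for nonnegative polynomial optimization over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a homogeneous polynomial with nonnegative coefficients over the unit sphere, where both the dimension $n$ and the degree $d$ are part of the input. Let $N$ be the number of monomials. For every fixed $\delta>0$, we give a randomized algorithm that, with probability at least $2/3$, finds a solution with approximation bound $N^{-\delta}$ in $nd\,N^{\gamma(\delta)}$ arithmetic operations. The exponent $\gamma(\delta)$ depends on neither $d$ nor $n$. For bounded degree, including the bi-quadratic problem, randomness is not needed. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm has bound $N^{-o(1)}$, for any fixed $d\geqslant3$ or for the bi-quadratic problem.

**Keywords** Approximation algorithm, nonnegative tensor, sparse polynomial, entropy, hardness of approximation

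**MSC** 90C26, 68W25, 15A69

## 1 Introduction

Let $\mathscr A=(a_{i_1\cdots i_d})$ be a symmetric tensor of order $d\geqslant3$ and dimension $n$, and let $\mathscr B=(b_{ijkl})$ be a partially symmetric tensor of size $n\times n\times m\times m$. All their entries are assumed to be nonnegative. They define the forms

$$F_{\mathscr A}(x)=\sum_{i_1,\dots,i_d}a_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d},\qquad G_{\mathscr B}(x,y)=\sum_{i,j,k,l}b_{ijkl}x_ix_jy_ky_l,$$

and the optimization problems

$$\begin{aligned}
&\text{(P1)}\quad F_{\max}=\max\{F_{\mathscr A}(x):\ \|x\|=1,\ x\in\mathbb R^n\},\\
&\text{(P2)}\quad G_{\max}=\max\{G_{\mathscr B}(x,y):\ \|x\|=\|y\|=1,\ x\in\mathbb R^n,\ y\in\mathbb R^m\}.
\end{aligned}$$

After collecting equal monomials, we can write

$$F_{\mathscr A}(x)=\sum_{j=1}^Nc_j\,x_1^{\alpha_{j1}}\cdots x_n^{\alpha_{jn}},\qquad c_j>0,\quad \sum_i\alpha_{ji}=d. \tag{1}$$

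This list of terms is the input. It satisfies $N\leqslant\binom{n+d-1}{d}\leqslant\min\{n^d,2^{n+d}\}$, and $N$ is much smaller for sparse tensors. For (P2), $N$ denotes the number of monomials of $G_{\mathscr B}$. A single monomial is maximized at $x_i=\sqrt{\alpha_{1i}/d}$, so we assume $N\geqslant2$.

**Definition 1.1** [10,18] Let $C\in(0,1]$. A feasible point of (P1) or (P2) is a *$C$-bound approximation solution* if its objective value is at least $C$ times the optimal value.

Early approximation bounds for these problems appear in [9,10,17,19]. The main theorem of Zhang, Zhou, Caccetta and Alqahtani [18, Theorem 2.5] gives solutions of (P1) with bound $d!d^{-d}n^{-(d-2)/4}$ for even $d$ and $d!d^{-d}n^{-(d-1)/4}$ for odd $d$.

The best published bounds that we know of are due to Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [4, Theorem 1.1]. For $q\leqslant n$ divisible by $2d$, they obtain the bound $2^{-O(d)}(n/q)^{-(d-2)/4}$ in time $n^{O(q)}$. In the same time they obtain $2^{-O(d)}(N/q)^{-1/2}$, even for signed coefficients.

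Barak, Kelner and Steurer [2] gave a quasi-polynomial algorithm with an additive error proportional to the spectral norm of a matrix representing the form. See [8] for a spectral version, and [11] for conditional lower bounds on its running time. That spectral norm can exceed $F_{\max}$ by a power of $n$ [4].

The multiplicative bounds quoted above decay exponentially in $d$, and the running times grow like $n^{\Theta(d)}$. Our main result, Theorem 2.3, removes both dependences. For every fixed $\delta>0$, a randomized algorithm attains the bound $N^{-\delta}$ in time polynomial in $N$, $n$ and $d$ together. For dense tensors, this bound is at least $n^{-\delta d}$, and it is at least $4^{-\delta d}$ when $d\geqslant n$. In Section 3, we show under the randomized Gap Exponential Time Hypothesis (Gap-ETH) that $\delta$ cannot be replaced by $o(1)$.

**Table 1** Approximation bounds for nonnegative (P1) and (P2), with $\delta>0$ any constant

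| problem | earlier bounds | bounds in this paper |
|---|---|---|
| (P1), any $d$, dense | $d!d^{-d}n^{-\lfloor(d-1)/2\rfloor/2}$ [18]; $2^{-O(d)}(n/d)^{-(d-2)/4}$ if $2d\leqslant n$ [4] | $n^{-\delta d}$, randomized time $n^{O(d)}$ |
| (P1), any $d$, $N$ terms | $2^{-O(d)}(N/d)^{-1/2}$ if $2d\leqslant n$, time $n^{O(d)}$ [4] | $N^{-\delta}$, randomized time $nd\,N^{O(1)}$ |
| (P2) | $\min\{n,m\}^{-1/2}$ [18] | $N^{-\delta}\geqslant(nm)^{-2\delta}$, deterministic polynomial time |

For dense (P2), the new bound is an improvement when $n$ and $m$ are polynomially related. The exponents in our running times grow quickly as $\delta\to0$. The results therefore concern worst-case complexity, and we report no numerical experiments.

Several ingredients come from earlier work.

- The entropy formulation in Lemma 2.1 is a form of the duality known from Brascamp–Lieb inequalities [5].
- Guessing a few pieces of the optimum, and comparing logarithmic sizes in the optimum and in the whole instance, is the idea of the log-density method [3].
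- The map $U$ below is the Richardson–Lucy update [12].
- Lemma 2.4 uses conditioning to reduce correlation, as in [2,16].
- Section 3 indexes variables by small partial assignments, as in [1,13].

We use the following notation. Logarithms are natural. The set of probability row vectors of length $N$ is $\Delta_N$, with vertices $e_1,\dots,e_N$ and center $u$. Square roots of vectors are taken entrywise. Entropy, relative entropy and mutual information are written $H$, $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$; their standard properties can be found in [6]. In Section 2, arithmetic operations, $\exp$, $\log$ and uniform random numbers have unit cost. The bit model is discussed in Remark 2.1.

## 2 Approximation solutions for (P1) and (P2)

We work with an auxiliary problem in which the degree is a real parameter. Fix positive weights $w_1,\dots,w_N$. Let $\tau>0$, and let $K$ be an $N\times M$ matrix with rows $K_j\in\Delta_M$. For $p\in\Delta_M$ and $\mu\in\Delta_N$, put

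$$g(p)=\sum_jw_j\exp\big(-\tau D(K_j\|p)\big),\qquad I_K(\mu)=\sum_j\mu_jD(K_j\|\mu K),$$

$$\Phi_{K,\tau}(\mu)=\sum_j\mu_j\log w_j+H(\mu)-\tau I_K(\mu),\qquad \Phi^*_{K,\tau}=\max_{\mu\in\Delta_N}\Phi_{K,\tau}(\mu).$$

Here $I_K(\mu)=I(J;X)$, where $J$ has law $\mu$ and $X$ has conditional law $K_J$. In particular, $I_K$ is concave and takes values in $[0,\log N]$. We drop the subscripts of $\Phi$ when they are clear. For $q\in\Delta_N$, define $R(q)\in\Delta_N$ by

$$R(q)_j=\frac{w_j\exp(-\tau D(K_j\|qK))}{g(qK)}. \tag{2}$$

Note that $R(q)_j>0$ whenever $q_j>0$.

**Lemma 2.1** (a) *For every $q\in\Delta_N$, we have $\Phi(q)\leqslant\log g(qK)\leqslant\Phi(R(q))$. Moreover, $\Phi^*=\log\max_pg(p)$.*

(b) *Every maximizer $\mu^*$ of $\Phi$ satisfies $\tau I_K(\mu^*)\leqslant\log N$.*

(c) *For the form* (1)*, take*

$$K_{ji}=\alpha_{ji}/d,\qquad \tau=d/2,\qquad w_j=c_j\exp(-\tau H(K_j)). \tag{3}$$

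*Then $\Phi^*=\log F_{\max}$, and $\log F_{\mathscr A}(\sqrt{\mu K})\geqslant\Phi(\mu)$ for every $\mu\in\Delta_N$.*

*Proof* We have $\sum_j\mu_jD(K_j\|p)=I_K(\mu)+D(\mu K\|p)$. Hence, if $g(p)>0$, the Gibbs variational formula reads

$$\log g(p)=\max_\mu\{\Phi(\mu)-\tau D(\mu K\|p)\},$$

and the maximum is attained at $\mu_j=w_j\exp(-\tau D(K_j\|p))/g(p)$. This gives (a). Part (b) follows from

$$\max_j\log w_j=\max_j\Phi(e_j)\leqslant\Phi(\mu^*)\leqslant\max_j\log w_j+\log N-\tau I_K(\mu^*).$$

Under (3), $g(p)=F_{\mathscr A}(\sqrt p)$. Since $F_{\mathscr A}(x)\leqslant F_{\mathscr A}(|x|)$, part (c) follows from (a). □

We need one more operation. For $q,q'\in\Delta_N$, consider the vector that vanishes outside $\operatorname{supp}q$ and has entries

$$q_j\sum_{i:\,K_{ji}>0}K_{ji}\frac{(q'K)_i}{(qK)_i},\qquad j\in\operatorname{supp}q. \tag{4}$$

Its entries sum to at most $1$, with equality if $\operatorname{supp}q'\subseteq\operatorname{supp}q$. Let $U(q,q')\in\Delta_N$ be its normalization. If the vector is zero, let $U(q,q')=q$.

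A *program of length $k$ starting at $q$* is a sequence $q^0=q,q^1,\dots,q^k$ in which each $q^t$ with $t\geqslant1$ equals some $e_j$, $R(q^a)$ or $U(q^a,q^b)$, where $a,b<t$. Let $\mathscr Q_k(q)$ be the set of vectors that occur in such programs. Our first algorithm searches this set.

The following notions are used only in the analysis. A *state* is a random pair $S=(\nu,q)$ of vectors in $\Delta_N$ that takes finitely many values and satisfies $\operatorname{supp}\nu\subseteq\operatorname{supp}q$. One may think of $\nu$ as a piece of the unknown optimum and of $q$ as a computed estimate of it. A state $S'=(\nu',q')$, jointly distributed with $S$, is a *$k$-refinement* of $S$ if

$$\mathbb E[\nu'\mid S]=\nu\quad\text{and}\quad q'\in\mathscr Q_k(q)\ \text{ almost surely}.$$

A $k'$-refinement of $S'$ is a $(k+k')$-refinement of $S$, once it is coupled to be conditionally independent of $S$ given $S'$. Define

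$$h(S)=\mathbb EH(\nu),\qquad \bar h(S)=-\mathbb E\sum_j\nu_j\log q_j,$$

$$\iota(S)=\mathbb EI_K(\nu),\qquad \bar\iota(S)=\mathbb E\sum_j\nu_jD(K_j\|qK).$$

These quantities are finite, and $0\leqslant h\leqslant\bar h$. By concavity, $h$ and $\iota$ do not increase under refinement. For $\sigma\in(0,1]$, put

$$\Psi_\sigma=h-\sigma\bar h,\qquad \Xi_\sigma=\iota-\sigma\bar\iota.$$

The next lemma converts a gain in $\Xi_\sigma$ into a gain in $\Psi_\sigma$.

**Lemma 2.2** *Let $S'=(\nu',q')$ be a $k$-refinement of $S=(\nu,q)$. Then $S''=(\nu'',q'')=(U(\nu,\nu'),U(q,q'))$ is a $(k+1)$-refinement of $S$, and for every $\sigma\in(0,1]$,*

$$\Psi_\sigma(S'')-\Psi_\sigma(S)\geqslant\Xi_\sigma(S')-\Xi_\sigma(S).$$

*Proof* Since $\mathbb E[\nu'\mid S]=\nu$, we have $\operatorname{supp}\nu'\subseteq\operatorname{supp}\nu$. For $i\in\operatorname{supp}(\nu K)$, let

$$a_i=\frac{(\nu'K)_i}{(\nu K)_i},\qquad b_i=\frac{(q'K)_i}{(qK)_i}.$$

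Then $\mathbb E[a_i\mid S]=1$, and $a_i>0$ implies $b_i>0$. By (4), for $j\in\operatorname{supp}\nu$,

$$\nu''_j=\nu_j\sum_iK_{ji}a_i,\qquad q''_j\geqslant q_j\sum_iK_{ji}b_i.$$

So $S''$ is a state and a $(k+1)$-refinement of $S$.

Both $\nu'$ and $\nu''$ have conditional mean $\nu$. Therefore,

$$\begin{aligned}
P'&:=\iota(S)-\iota(S')=\mathbb E\sum_i(\nu'K)_i\log a_i,&
A'&:=\bar\iota(S)-\bar\iota(S')=\mathbb E\sum_i(\nu'K)_i\log b_i,\\
P''&:=h(S)-h(S'')=\mathbb E\sum_j\nu''_j\log\frac{\nu''_j}{\nu_j},&
A''&:=\bar h(S)-\bar h(S'')=\mathbb E\sum_j\nu''_j\log\frac{q''_j}{q_j}.
\end{aligned}$$

For $j\in\operatorname{supp}\nu''$, the log-sum inequality gives

$$\nu_j\sum_iK_{ji}a_i\log\frac{a_i}{b_i}\geqslant\nu''_j\log\frac{\sum_iK_{ji}a_i}{\sum_iK_{ji}b_i}\geqslant\nu''_j\Big(\log\frac{\nu''_j}{\nu_j}-\log\frac{q''_j}{q_j}\Big).$$

The left side vanishes for all other $j$. Summing over $j$ and taking expectations, we get $P'-A'\geqslant P''-A''$. The first inequality of the display, with every $b_i$ replaced by $1$, gives $P'\geqslant P''$. Hence

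$$\sigma A''-P''=-\sigma(P''-A'')-(1-\sigma)P''\geqslant\sigma A'-P',$$

which is the claim. □

**Lemma 2.3** *Let $k,r$ be positive integers, let $\sigma\in(0,1]$, and let $S$ be a state with $\bar h(S)\leqslant\log N$. Then $S$ has an $rk$-refinement $S'$ such that*

(i) *$\Psi_\sigma(S')\geqslant\Psi_\sigma(S)$ and $\bar h(S')\leqslant\log N$;*

(ii) *no $k$-refinement of $S'$ increases $\Psi_\sigma$ by more than $(\log N)/r$.*

*Proof* Starting from $S$, pass to a $k$-refinement that increases $\Psi_\sigma$ by more than $(\log N)/r$, as long as one exists. Initially $\Psi_\sigma\geqslant-\sigma\log N$, while every state satisfies $\Psi_\sigma\leqslant(1-\sigma)h\leqslant(1-\sigma)\log N$. So the process stops after fewer than $r$ steps. The quantity $\sigma\bar h=h-\Psi_\sigma$ does not increase along the way. □

**Algorithm 2.1**

**Step 0** Input $w$, $K$, $\tau$ and an integer $L\geqslant2$. Set $r=\lceil(1+\tau)L^2\rceil$ and $k=(2r)^L$.

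**Step 1** Run all programs of length $k$ starting at $u$, and find $\hat q\in\mathscr Q_k(u)$ that maximizes $g(\hat qK)$.

**Step 2** Output $\mu=R(\hat q)$.

There are at most $(N+k+k^2)^k$ programs, and each instruction costs $O(NM)$ operations. Since $N\geqslant2$, the total cost is at most $MN^{O(k^2)}$.

**Theorem 2.1** *The output of Algorithm* 2.1 *satisfies $\Phi(\mu)\geqslant\Phi^*-\frac2L\log N$.*

*Proof* Let $\lambda=g(\hat qK)$. By Lemma 2.1(a), it suffices to prove $\Phi^*\leqslant\log\lambda+\frac2L\log N$. Let $\mu^*$ maximize $\Phi$, and put

$$W=\sum_j\mu^*_j\log w_j,\qquad \eta=\frac{\log N}{r},\qquad k_\ell=(2r)^{L-\ell}.$$

Since $w_j\leqslant g(e_jK)\leqslant\lambda$ for all $j$, we have $W\leqslant\log\lambda$.

We construct states $S_\ell=(\nu^{(\ell)},q^{(\ell)})$ for $0\leqslant\ell\leqslant L$.

- Let $S_0=(\mu^*,u)$, so that $\bar h(S_0)=\log N$.
- For $1\leqslant\ell\leqslant L-1$, obtain $S_\ell$ from $S_{\ell-1}$ by Lemma 2.3, with $\sigma=\ell/L$ and with $2k_{\ell+1}$ in place of $k$.
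- Let $S_L=(e_J,e_J)$, where $J$ is drawn from $\nu^{(L-1)}$.

Each $S_\ell$ is a $k_\ell$-refinement of $S_{\ell-1}$, and $k_1+\dots+k_L\leqslant k$. Hence $\mathbb E\nu^{(\ell)}=\mu^*$ and $q^{(\ell)}\in\mathscr Q_k(u)$. Write $h_\ell,\bar h_\ell,\iota_\ell,\bar\iota_\ell$ for the four quantities at $S_\ell$. All four vanish for $\ell=L$. We derive three estimates.

First, $\Psi_{\ell/L}(S_\ell)\geqslant\Psi_{\ell/L}(S_{\ell-1})$ for $1\leqslant\ell\leqslant L$. For $\ell<L$ this is Lemma 2.3(i), and for $\ell=L$ it follows from $h\leqslant\bar h$. Thus $h_{\ell-1}-h_\ell\leqslant\frac\ell L(\bar h_{\ell-1}-\bar h_\ell)$, and summation gives

$$h_0\leqslant\frac1L\sum_{\ell=0}^{L-1}\bar h_\ell. \tag{5}$$

Second, let $1\leqslant\ell\leqslant L-1$. Lemma 2.2, applied to $S_\ell$ and $S_{\ell+1}$, yields a $(k_{\ell+1}+1)$-refinement of $S_\ell$. By Lemma 2.3(ii), this refinement increases $\Psi_{\ell/L}$ by at most $\eta$. Hence $\Xi_{\ell/L}(S_{\ell+1})-\Xi_{\ell/L}(S_\ell)\leqslant\eta$, that is,

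$$\iota_\ell-\iota_{\ell+1}\geqslant\frac\ell L(\bar\iota_\ell-\bar\iota_{\ell+1})-\eta.$$

Summing, and using $\iota_0\geqslant\iota_1$, we obtain

$$\iota_0\geqslant\frac1L\sum_{\ell=1}^{L-1}\bar\iota_\ell-L\eta. \tag{6}$$

Third, for $1\leqslant\ell\leqslant L-1$, the state $\tilde S=(\nu^{(\ell)},R(q^{(\ell)}))$ is a $1$-refinement of $S_\ell$. By (2),

$$\bar h(\tilde S)=-W+\tau\bar\iota_\ell+\mathbb E\log g(q^{(\ell)}K)\leqslant-W+\tau\bar\iota_\ell+\log\lambda.$$

Lemma 2.3(ii) gives $\frac\ell L(\bar h_\ell-\bar h(\tilde S))\leqslant\eta$. Therefore,

$$W+\bar h_\ell-\tau\bar\iota_\ell\leqslant\log\lambda+L\eta. \tag{7}$$

Combining (5)–(7), we conclude that

$$\begin{aligned}
\Phi^*=W+h_0-\tau\iota_0
&\leqslant\frac{W+\log N}{L}+\frac1L\sum_{\ell=1}^{L-1}(W+\bar h_\ell-\tau\bar\iota_\ell)+\tau L\eta\\
&\leqslant\log\lambda+\frac{\log N}L+(1+\tau)L\eta\\
&\leqslant\log\lambda+\frac{2\log N}L.\qquad\square
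\end{aligned}$$

**Theorem 2.2** *For fixed $\delta\in(0,1]$, an $N^{-\delta}$-bound approximation solution can be found in deterministic polynomial time for* (P2)*, and for* (P1) *with fixed $d$.*

*Proof* For (P1), run Algorithm 2.1 on the data (3) with $L=\lceil2/\delta\rceil$, and return $\sqrt{\mu K}$. The bound follows from Theorem 2.1 and Lemma 2.1(c).

For (P2), regard $G_{\mathscr B}$ as a quartic form on $\mathbb R^{n+m}$. If $\|x\|^2+\|y\|^2=1$ and $x,y\neq0$, then

$$G_{\mathscr B}(x,y)=\|x\|^2\|y\|^2\,G_{\mathscr B}\Big(\frac x{\|x\|},\frac y{\|y\|}\Big).$$

The first factor has maximum $1/4$, so the quartic problem has optimal value $G_{\max}/4$. Normalizing the two blocks of a $C$-bound solution of that problem gives a $C$-bound solution of (P2). □

For the data (3), the length $k$ in Algorithm 2.1 exceeds $d^L$. When $d$ grows, the search is therefore not polynomial even in $n^d$. We now replace $\tau$ by a parameter bounded in terms of $L$ alone, without changing $N$ or $w$.

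For a positive integer $b$, let $Q$ be the $N\times n^b$ stochastic matrix

$$Q_{jy}=K_{jy_1}K_{jy_2}\cdots K_{jy_b},\qquad y\in\{1,\dots,n\}^b. \tag{8}$$

If $(\mu Q)_y>0$, define $\mu^y\in\Delta_N$ by $\mu^y_j=\mu_jQ_{jy}/(\mu Q)_y$.

**Lemma 2.4** *Let $\theta=1+\tau/b$. Then*

(a) *$\Phi^*_{Q,\theta}\geqslant\Phi^*_{K,\tau}-\frac b\tau\log N$;*

(b) *if $\mu\in\Delta_N$ and $Y$ has law $\mu Q$, then $\mathbb E\,\Phi_{K,\tau}(\mu^Y)\geqslant\Phi_{Q,\theta}(\mu)$.*

*Proof* Let $J$ have law $\mu$. Given $J$, let $X_1,X_2,\dots$ be independent with law $K_J$. Put $Y=(X_1,\dots,X_b)$ and

$$v_t=I(J;X_t\mid X_1,\dots,X_{t-1})=H(X_t\mid X_1,\dots,X_{t-1})-H(X_1\mid J).$$

The sequence $v_t$ is nonincreasing, because the $X_t$ are exchangeable and conditioning does not increase entropy. We have $v_1=I_K(\mu)$ and $v_{b+1}=\mathbb EI_K(\mu^Y)$, and the chain rule gives $I_Q(\mu)=v_1+\dots+v_b$. Thus

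$$b\,\mathbb EI_K(\mu^Y)\leqslant I_Q(\mu)\leqslant b\,I_K(\mu). \tag{9}$$

Let $\mu^*$ maximize $\Phi_{K,\tau}$. By (9) and Lemma 2.1(b),

$$\theta I_Q(\mu^*)\leqslant(\tau+b)I_K(\mu^*)\leqslant\tau I_K(\mu^*)+\frac b\tau\log N.$$

This proves (a). Part (b) follows from the left inequality in (9), together with $\mathbb E\mu^Y=\mu$ and $\mathbb EH(\mu^Y)=H(\mu)-I_Q(\mu)$. □

The matrix $Q$ is too large to write down, but a polynomial number of its columns is enough.

**Lemma 2.5** *Let $1/\varepsilon$ be a positive integer, and let $M=(N/\varepsilon)^4$. Draw columns $y^1,\dots,y^M$ independently from $uQ$, and put*

$$z_j(y)=\frac{Q_{jy}}{(uQ)_y},\qquad \hat Q_{jt}=\frac{z_j(y^t)}{z_j(y^1)+\dots+z_j(y^M)}. \tag{10}$$

*A row with zero denominator is taken to be uniform. With probability at least $11/12$,*

$$|I_{\hat Q}(\mu)-I_Q(\mu)|\leqslant10\varepsilon\log N\quad\text{for all }\mu\in\Delta_N.$$

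*Proof* We first prove a continuity estimate for any stochastic matrix $P$ with $N$ rows. If $\mu,\mu'$ have total variation distance $\xi<1$, we can write $\mu=(1-\xi)\pi+\xi\pi'$ and $\mu'=(1-\xi)\pi+\xi\pi''$ with $\pi,\pi',\pi''\in\Delta_N$. Concavity gives the lower bound below, and conditioning on the mixture component gives the upper bound:

$$(1-\xi)I_P(\pi)\leqslant I_P(\mu)\leqslant(1-\xi)I_P(\pi)+\xi\log N+H(\xi,1-\xi).$$

The same bounds hold for $\mu'$. Since $H(\xi,1-\xi)\leqslant\xi\log(1/\xi)+\xi\leqslant2\sqrt\xi$ and $2\leqslant3\log N$, we get

$$|I_P(\mu)-I_P(\mu')|\leqslant4\sqrt\xi\,\log N. \tag{11}$$

For $v\in\mathbb R^N_+$, let $\phi(v)=\min_{\pi\in\Delta_N}\sum_jv_j\log(1/\pi_j)$. This function is nondecreasing in each coordinate and positively homogeneous, and it equals $H$ on $\Delta_N$. With $\circ$ denoting the entrywise product, the conditional entropy $C_Q(\mu):=H(\mu)-I_Q(\mu)$ satisfies

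$$C_Q(\mu)=\sum_y\phi\big((\mu_jQ_{jy})_j\big)=\mathbb E_{y\sim uQ}\,\phi(\mu\circ z(y)).$$

Let $s=N/\varepsilon^2$, and let $\mathscr G$ consist of the points of $\Delta_N$ with coordinates in $s^{-1}\mathbb Z$. Then $|\mathscr G|\leqslant(s+1)^N\leqslant\mathrm e^{sN}$, and every point of $\Delta_N$ is within total variation distance $\varepsilon^2/2$ of $\mathscr G$.

The variables $z_j(y)$ and $\phi(\mu\circ z(y))/\log N$ lie in $[0,N]$, and $z_j(y)$ has mean $1$. By Hoeffding's inequality, the sample mean of any one of them deviates from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2M\varepsilon^2/N^2)=2\mathrm e^{-2sN}$. So, except with probability $4\mathrm e^{-sN}\leqslant4\mathrm e^{-4}<1/12$, no such deviation occurs for any $j$ or any $\mu\in\mathscr G$.

On this event, $z_j(y^t)/M$ lies between $(1-\varepsilon)\hat Q_{jt}$ and $(1+\varepsilon)\hat Q_{jt}$. By monotonicity and homogeneity of $\phi$,

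$$\Big|\frac1M\sum_t\phi(\mu\circ z(y^t))-C_{\hat Q}(\mu)\Big|\leqslant\varepsilon C_{\hat Q}(\mu)\leqslant\varepsilon\log N.$$

Hence $|I_{\hat Q}-I_Q|\leqslant2\varepsilon\log N$ on $\mathscr G$. Applying (11) to both $Q$ and $\hat Q$ finishes the proof. □

These lemmas lead to the following algorithm for (P1) with arbitrary degree.

**Algorithm 2.2**

**Step 0** Input the form (1) and $\delta\in(0,1]$. Compute $K,\tau,w$ by (3), and set $L=\lceil20/\delta\rceil$. If $\tau\leqslant L$, compute $\mu$ by Algorithm 2.1 with input $(w,K,\tau,L)$, output $\bar x=\sqrt{\mu K}$, and stop.

**Step 1** Set $b=\lfloor\tau/L\rfloor$, $\theta=1+\tau/b$ and $\varepsilon=1/(30L^2)$. Sample the matrix $\hat Q$ defined by (8) and (10).

**Step 2** Compute $\mu$ by Algorithm 2.1 with input $(w,\hat Q,\theta,L)$.

**Step 3** Draw $Y$ from $\mu Q$, and output $\bar x=\sqrt{\mu^YK}$.

Our main result is the following.

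**Theorem 2.3** *Let $\delta\in(0,1]$, and let $F_{\mathscr A}$ be a form of any degree $d$ in $n$ variables, with nonnegative coefficients and $N\geqslant2$ monomials. With probability at least $2/3$, Algorithm* 2.2 *produces an $N^{-\delta}$-bound approximation solution of* (P1)*. It uses at most $nd\,N^{\gamma(\delta)}$ operations, where $\gamma(\delta)=(2/\delta)^{O(1/\delta)}$ depends only on $\delta$.*

*Proof* The output is always a unit vector. If $\tau\leqslant L$, the bound follows from Theorem 2.1 and Lemma 2.1(c).

Suppose that $\tau>L$, and put $\beta=(\log N)/L$. Then $L\leqslant\tau/b\leqslant2L$, so $\theta\leqslant3L$. By Lemma 2.5, with probability at least $11/12$,

$$|\Phi_{\hat Q,\theta}-\Phi_{Q,\theta}|\leqslant10\varepsilon\theta\log N\leqslant\beta\quad\text{on }\Delta_N. \tag{12}$$

Fix a matrix $\hat Q$ satisfying (12). Using, in order, Lemma 2.4(b), (12), Theorem 2.1, (12) again, and Lemma 2.4(a), we obtain

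$$\mathbb E\,\Phi_{K,\tau}(\mu^Y)\geqslant\Phi_{Q,\theta}(\mu)\geqslant\Phi_{\hat Q,\theta}(\mu)-\beta\geqslant\Phi^*_{\hat Q,\theta}-3\beta\geqslant\Phi^*_{Q,\theta}-4\beta\geqslant\Phi^*_{K,\tau}-5\beta.$$

The variable $\Phi^*_{K,\tau}-\Phi_{K,\tau}(\mu^Y)$ is nonnegative. By Markov's inequality, it is at most $20\beta\leqslant\delta\log N$ with probability at least $3/4$. In that case, Lemma 2.1(c) gives

$$F_{\mathscr A}(\bar x)\geqslant N^{-\delta}F_{\max}.$$

The total failure probability is at most $1/12+1/4=1/3$.

It remains to count operations. To draw $y$ from $uQ$ or $\mu Q$, draw $j$ and then $b\leqslant d$ independent symbols from $K_j$. Drawing $y$ and computing the column $(Q_{jy})_j$ costs $O(d(n+N))$. This is done $M+1$ times, where $M=(30L^2N)^4$.

In either branch, Algorithm 2.1 is called with degree parameter at most $3L$. Thus $r\leqslant4L^3$ and $k\leqslant(8L^3)^L$, and the call costs at most $\max\{n,M\}N^{O(k^2)}$. These estimates give the stated running time. □

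Keeping the best of $t$ independent runs lowers the failure probability to $3^{-t}$.

**Remark 2.1** For rational data and fixed $\delta$, the algorithm is also polynomial in the bit model. The matrices $K$ and $\hat Q$ are rational of polynomial size. Since

$$\exp(-\tau D(K_j\|p))=\prod_{i:\,K_{ji}>0}(p_i/K_{ji})^{\tau K_{ji}},$$

all other numbers arise from sums, products, quotients and rational powers of nonnegative numbers, with no subtraction. Programs have bounded length. So the logarithms of all nonzero entries stay polynomially bounded, and errors in these logarithms grow by at most a polynomial factor. Polynomially many bits therefore give exponentially small relative errors, which are absorbed by slightly increasing $L$.

## 3 Limits of approximation for (P1) and (P2)

We now show that the exponent $\delta$ in Theorems 2.2 and 2.3 cannot tend to zero in polynomial time, under the following hypothesis [7,14].

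**Hypothesis 3.1** (randomized Gap-ETH) There are constants $\varepsilon_0,c_0\in(0,1)$ and $B$ with the following property. Consider CNF formulas with $s$ variables and at most three variables per clause, in which each variable occurs in at least one and at most $B$ clauses. No randomized algorithm with running time $O(2^{c_0s})$ and success probability $2/3$ distinguishes satisfiable formulas from formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

The hypothesis is often stated for formulas with $O(s)$ clauses. The bounded-occurrence form follows by the linear-size reduction of [15].

For a third-order tensor $\mathscr T$, let $\mathscr Txyz$ be its trilinear form, and let $\|\mathscr T\|$ be the maximum of this form over unit vectors. We start with a small tensor whose maximizers encode one bit. Fix a rational $\rho\in(0,1/8)$, let $\Sigma=\{0,1,*\}$, and put

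$$\omega_0=\omega_1=1-\rho,\qquad\omega_*=-\rho,\qquad \Gamma_{ab}=1-\tfrac12\omega_a\omega_b-\tfrac14\mathbf 1[\{a,b\}=\{0,1\}].$$

All $\Gamma_{ab}$ are positive. Define a nonnegative tensor $\mathscr T_0$, indexed by $\Sigma\times\Sigma\times\Sigma^2$, by

$$\mathscr T_0xyz=\sum_{a,b\in\Sigma}\sqrt{\Gamma_{ab}}\;\frac{x_ay_b+x_by_a}{2}\,z_{ab}.$$

**Lemma 3.1** *For nonnegative unit vectors $x,y,z$,*

$$\mathscr T_0xyz\leqslant\exp\Big(-\frac{(x_0^2+x_1^2-\rho)^2+x_0^2x_1^2}{32}\Big).$$

*For each $c\in\{0,1\}$, the value $1$ is attained with $x=y=\sqrt\rho\,e_c+\sqrt{1-\rho}\,e_*$.*

*Proof* Put

$$\zeta=1-\langle x,y\rangle^2,\qquad \alpha=\sum_a\omega_ax_a^2=x_0^2+x_1^2-\rho,\qquad \alpha'=\sum_a\omega_ay_a^2.$$

By the Cauchy–Schwarz inequality and expansion of the squares,

$$(\mathscr T_0xyz)^2\leqslant\sum_{a,b}\Gamma_{ab}\Big(\frac{x_ay_b+x_by_a}2\Big)^2\leqslant1-\frac\zeta2-\frac{\alpha\alpha'}4-\frac{x_0^2y_1^2}8.$$

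The matrix $xx^{\mathrm T}-yy^{\mathrm T}$ has spectral norm $\sqrt\zeta$. Hence $|\alpha-\alpha'|=|x_*^2-y_*^2|\leqslant\sqrt\zeta$, and so $2\alpha\alpha'\geqslant\alpha^2-\zeta$. Also, $\|x-y\|^2\leqslant2\zeta$, which gives $x_0^2x_1^2\leqslant2x_0^2y_1^2+4\zeta$. Substituting these two bounds, we get

$$(\mathscr T_0xyz)^2\leqslant1-\frac{\alpha^2+x_0^2x_1^2}{16},$$

and the inequality follows.

For the stated $x=y$, we have $\sum_{a,b}\Gamma_{ab}x_a^2x_b^2=1$. So $z_{ab}=\sqrt{\Gamma_{ab}}\,x_ax_b$ is a unit vector, and it gives the value $1$. □

Given a formula as in Hypothesis 3.1, define three index sets:

- $A_2$ consists of the strings in $\Sigma^s$ with at most $4\rho s$ symbols other than $*$.
- $A_1$ consists of the strings in $A_2$ that, read as partial assignments, make no clause false.
- $A_3$ consists of the strings in $(\Sigma^2)^s$ with at most $8\rho s$ symbols other than $(*,*)$.

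Let $\mathscr T$ be the restriction of $\mathscr T_0^{\otimes s}$ to $A_1\times A_2\times A_3$. Each index set has size at most

$$\sum_{j\leqslant8\rho s}\binom sj8^j\leqslant\rho^{-8\rho s}(1+8\rho)^s\leqslant\Lambda:=(\mathrm e/\rho)^{8\rho s}. \tag{13}$$

**Lemma 3.2** *If the formula is satisfiable, then $\|\mathscr T\|\geqslant1/2$. If every assignment violates at least an $\varepsilon_0$ fraction of the clauses, then $\|\mathscr T\|\leqslant\exp(-c_1\rho^6s)$, where $c_1>0$ depends only on $\varepsilon_0$ and $B$.*

*Proof* We use the following consequence of the Lagrange conditions. At a nonnegative maximizer $(x,y,z)$ of a nonzero nonnegative tensor, the terms of the trilinear form, divided by the maximum, form a probability distribution. Its three marginals are $(x_i^2)$, $(y_i^2)$ and $(z_i^2)$.

Suppose first that the formula has a satisfying assignment. For each variable, take the maximizer from Lemma 3.1 with $c$ equal to the value of that variable. Form the tensor products of these vectors and restrict them to $A_1,A_2,A_3$. The restricted vectors have norm at most $1$. Their value is the probability that the associated product distribution $(X,Y,Z)$ falls in $A_1\times A_2\times A_3$.

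The string $X$ agrees with the assignment, so it makes no clause false. By Markov's inequality, each of $X$ and $Y$ lies outside $A_2$ with probability at most $1/4$. If both lie in $A_2$, then $Z\in A_3$, because $Z_v$ is $(X_v,Y_v)$ or $(Y_v,X_v)$. Thus $\|\mathscr T\|\geqslant1/2$.

Now consider the second case, and write $\|\mathscr T\|=\mathrm e^{-\kappa s}$. Let $E=(X,Y,Z)$ have the distribution associated with a nonnegative maximizer of $\mathscr T$. Then

$$-\kappa s=\mathbb E\log\mathscr T_E+H(E)-\tfrac12\big(H(X)+H(Y)+H(Z)\big). \tag{14}$$

Write $E_v=(X_v,Y_v,Z_v)$ and $E_V=(E_v)_{v\in V}$. For $v\notin V$, put

$$p_a=\Pr[X_v=a\mid E_V],\qquad f(v,V)=\mathbb E\big[(p_0+p_1-\rho)^2+p_0p_1\big].$$

Order the variables in any way, and let $V_v$ be the set of predecessors of $v$. Then $H(E)=\sum_vH(E_v\mid E_{V_v})$ and $H(X)\geqslant\sum_vH(X_v\mid E_{V_v})$, and likewise for $Y$ and $Z$. For any law $\pi$ on the support of $\mathscr T_0$ with marginals $\pi_1,\pi_2,\pi_3$, Jensen's inequality gives

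$$\mathbb E_\pi\log\mathscr T_0+H(\pi)-\tfrac12\sum_{i=1}^3H(\pi_i)\leqslant\log\big(\mathscr T_0\sqrt{\pi_1}\sqrt{\pi_2}\sqrt{\pi_3}\big).$$

Apply this and Lemma 3.1 to the conditional law of $E_v$ given $E_{V_v}$. By (14),

$$\sum_vf(v,V_v)\leqslant32\kappa s.$$

Let $V$ contain each variable independently with probability $t$, independently of $E$, and put $f_v(t)=\mathbb Ef(v,V\setminus\{v\})$. Ordering the variables by independent uniform labels in $[0,1]$ shows that $\int_0^1\sum_vf_v(t)\,\mathrm dt\leqslant32\kappa s$. With $t_0=\varepsilon_0/12$, we can therefore fix $t\in[t_0,2t_0]$ such that

$$\sum_vf_v(t)\leqslant32\kappa s/t_0. \tag{15}$$

Define an assignment $\vartheta$ from $(V,E_V)$ as follows. For $v\notin V$, let $\vartheta_v$ be a value $a\in\{0,1\}$ that maximizes $p_a$. For $v\in V$, let $\vartheta_v=0$. Identify each clause $C$ with its set of variables, and let $\Omega_C$ be the event that $C\cap V=\emptyset$ and $\vartheta$ violates $C$. There are at least $s/3$ clauses, so

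$$\sum_C\Pr[\Omega_C]\geqslant(\varepsilon_0-3t)\frac s3\geqslant\frac{\varepsilon_0s}6. \tag{16}$$

Let $\chi_v=\mathbf 1[X_v\neq*]$. For $v\in C$, the set $V'=(V\cup C)\setminus\{v\}$ has the law of $V\setminus\{v\}$ conditioned on an event of probability at least $t^2$. Hence every $[0,1]$-valued function $\psi$ of $(V,E_{V'})$ satisfies

$$|\mathbb E[\psi\,(\chi_v-\rho)]|\leqslant\big(\mathbb Ef(v,V')\big)^{1/2}\leqslant\sqrt{f_v(t)}/t.$$

Replacing the factors $\chi_v$ by $\rho$ one at a time, we obtain

$$\mathbb E\Big[\mathbf 1_{\Omega_C}\prod_{v\in C}\chi_v\Big]\geqslant\rho^3\Pr[\Omega_C]-\frac1t\sum_{v\in C}\sqrt{f_v(t)}.$$

On the other hand, $X\in A_1$. So on the event counted on the left, some $v\in C$ has $v\notin V$ and $X_v=1-\vartheta_v$. For a given $v$, this has probability $\mathbb E[\mathbf 1_{v\notin V}\min\{p_0,p_1\}]\leqslant\sqrt{f_v(t)}$. It follows that

$$\rho^3\Pr[\Omega_C]\leqslant\frac2{t_0}\sum_{v\in C}\sqrt{f_v(t)}.$$

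Sum over the clauses, and use (15), (16) and the Cauchy–Schwarz inequality:

$$\frac{\rho^3\varepsilon_0s}6\leqslant\frac{2B}{t_0}\sum_v\sqrt{f_v(t)}\leqslant\frac{2Bs}{t_0}\sqrt{\frac{32\kappa}{t_0}}.$$

Therefore $\kappa\geqslant c_1\rho^6$. □

**Theorem 3.1** *Assume Hypothesis* 3.1*. For every fixed $d\geqslant3$ and $\gamma\geqslant1$, there is $\delta>0$ such that no randomized algorithm with running time $O(\ell^\gamma)$, on rational inputs of length $\ell$, produces an $\Omega(N^{-\delta})$-bound approximation solution of* (P1) *with probability at least $2/3$. The same holds for* (P2)*. In particular, neither problem has a polynomial-time algorithm with bound $N^{-o(1)}$.*

*Proof* Given a formula, construct $\mathscr T$. Round each entry down to a rational number with $O(s)$ bits, losing at most a factor $2$. By nonnegativity and Lemma 3.2, the rounded tensor has norm at least $1/4$ in the satisfiable case and at most $\exp(-c_1\rho^6s)$ in the other case.

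For (P1), take the form $(\mathscr Txyz)\,\xi^{d-3}$ in the joint variable $(x,y,z,\xi)$. Its maximum on the unit sphere is $\|\mathscr T\|$ times a positive constant that depends only on $d$. For (P2), take

$$G_{\mathscr B}(x,y)=\sum_{c\in A_3}(\mathscr Txye_c)^2,$$

whose maximum is $\|\mathscr T\|^2$. Both forms have nonnegative coefficients. By (13), both have $N\leqslant\Lambda^4$ and can be written down in time $(s\Lambda)^{O(d)}$.

Since $\rho\log(\mathrm e/\rho)\to0$ as $\rho\to0$, we can choose $\rho$ so small that constructing the form, running the supposed algorithm and evaluating its output take time $O(2^{c_0s})$. Then choose $\delta>0$ with

$$32\delta\rho\log(\mathrm e/\rho)\leqslant c_1\rho^6/2.$$

This gives $N^\delta\leqslant\exp(c_1\rho^6s/2)$. The optimal values in the two cases differ by a factor $\Omega(\exp(c_1\rho^6s))$. So, for large $s$, the value of an $\Omega(N^{-\delta})$-bound solution distinguishes the two cases. This contradicts Hypothesis 3.1. □

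Under Hypothesis 3.1, the exponent $\gamma(\delta)$ in Theorem 2.3 must therefore tend to infinity as $\delta\to0$. We do not know whether it can be made polynomial in $1/\delta$, or whether Algorithm 2.2 can be derandomized for unbounded $d$.
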